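# A golden-ratio limit for Gaussian Process models with an imprecise basis function

Claude

*Autonomous unpublished manuscript*

**Abstract**

An imprecise Gaussian Process can express ignorance about the covariance by letting a basis function range over a set. This paper determines how far this can be taken when the set is a Hölder ball of smoothness $s$ on $[0,1]^d$, centred at the constant function. The resulting model is a priori vacuous about the expectation of every nontrivial linear combination of function values, and it learns from a single observation.

Assume Gaussian noise, random covariates with a density bounded above and below, and a fixed base kernel that is at least $s$-smooth and whose reproducing kernel Hilbert space contains the constants and the regression function. We prove that, almost surely and at every point, the gap between the upper and lower posterior means has exact order $n^{\min\{1/2,\,d/(4s)\}-s/(2s+d)}$. It therefore vanishes if and only if $s>(1+\sqrt5)d/4$. Below this value it grows polynomially, although every prior in the set is consistent.

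The same order holds when any $s$-smooth kernel of bounded size may be added to the base kernel. If all kernels are stationary, the threshold is $d/2$. For an imprecise basis function with the rougher exponential base kernel in one dimension, it is $1/\sqrt2$.

*Keywords:* Gaussian Process, prior near-ignorance, posterior imprecision, lower bounds, nonparametric regression.

## 1. Introduction

Regression with a Gaussian Process (GP) requires a prior mean and a prior covariance [1]. When neither can be elicited, the theory of imprecise probabilities recommends a set of priors [2]. Such a set should be vacuous about the basic inferences, give informative bounds after finitely many observations (*learning*), and lose its imprecision as data accumulate (*convergence*) [3].

Mangili [4] built an Imprecise GP (IGP) along these lines, by placing the priors of [3] on the coefficients of finitely many basis functions. She proved convergence for linear regression in those functions. To weaken the specification of the covariance, she then let a single basis function vary in a finite-dimensional family, and called for further work on imprecise basis functions and kernels. Her paper leaves open how large these sets can be before convergence is lost.

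Several other works bear on this question. IGPs have been used to make Bayesian optimization robust to the prior mean [5]. Leamer [6] described the set of posterior means of a linear model whose prior covariance is only bounded. Stephenson et al. [7] search numerically for nearby kernels, stationary or not, that reverse a decision. Savvides et al. [8] give posterior bounds valid for all stationary kernels with bounded variance and gradient covariance, a class close to our stationary class with $s=1$. The error bounds of [9, 10] allow estimated hyperparameters, but need the kernel norms to be equivalent to Sobolev norms with controlled constants. Failures of sets of priors to become precise are known in other settings as dilation [11] and brittleness [12]. To our knowledge, the order of the posterior imprecision has not been determined for a nonparametric set of GP covariances.

In this work the basis function ranges over a ball of $s$-Hölder functions. For a random design, an $s$-smooth base kernel and the further assumptions of Proposition 7, the imprecision has exact order $n^\gamma$, where
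$$\gamma=\min\Big\{\frac12,\frac d{4s}\Big\}-\frac{s}{2s+d}.$$
This exponent changes sign at
$$s^*=\frac{1+\sqrt5}{4}\,d\approx0.809\,d .$$
The radius of the ball does not affect the threshold. The upper bound allows the kernel to vary as well, so ignorance about one basis function already costs as much as ignorance about a whole added kernel. The lower bound uses a basis function with two small components: an oscillation that follows the noise and inflates the estimated coefficient, and a bump that carries this coefficient to the test point.

We also find the thresholds for stationary kernels and for the exponential base kernel. Finally, we show that below $s^*$ an imprecise test for the equality of two functions at a point eventually remains undecided, however large their difference.

## 2. Gaussian Process regression

Let $\mathcal X=[0,1]^d$ and
$$y_i=g_0(x_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
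The $x_i$ are i.i.d. with a density on $\mathcal X$ that is bounded above and away from zero. The $\xi_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the covariates; other known noise variances reduce to this case by rescaling. All hyperparameters are fixed. For a function $u$ we write $\mathbf u=[u(x_1),\dots,u(x_n)]^T$, and $|\cdot|$ is the Euclidean norm.

A statement holds *eventually* if almost surely it holds for all large $n$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive non-random constants that do not depend on $n$, the test point or the prior. Our Gaussian estimates are made conditionally on the covariates. They follow from the Borel–Cantelli lemma and the fact that a $\Lambda$-Lipschitz function of $\boldsymbol\xi$ deviates from its mean by more than $\tau$ with probability at most $2e^{-\tau^2/(2\Lambda^2)}$ [13]. Chernoff's bound, applied to dyadic cubes, gives the following property.

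**(D)** Eventually, every cube in $\mathcal X$ of volume $v\ge(\log n)^2/n$ contains $\asymp nv$ covariates.

Let $k$ be a positive semidefinite kernel, with reproducing kernel Hilbert space $(\mathcal H_k,\|\cdot\|_k)$. Put $K=[k(x_i,x_j)]_{ij}$ and $\mathbf k(x)=[k(x,x_i)]_i$. The posterior mean and variance under $GP(0,k)$ are
$$\mu_k(x)=\mathbf a_x^T\mathbf y,\quad V_k(x)=k(x,x)-\mathbf a_x^T\mathbf k(x),\quad\text{where } P=(K+I)^{-1},\ \ \mathbf a_x=P\mathbf k(x). \tag{2}$$
Given the test point $x$ and a function $u$, define
$$r(u)=u(x)-\mathbf a_x^T\mathbf u,\qquad b(u)=\mathbf u^TP\mathbf y,\qquad D(u)=\mathbf u^TP\mathbf u. \tag{3}$$

We collect some standard facts. The inequality in (e) with $\mathbf z=P\boldsymbol\xi$ is familiar from kernel bandits [14].

**Proposition 1.**

*(a) $V_k(x)=\min_{\mathbf a}\big\{\sup_{\|u\|_k\le1}(u(x)-\mathbf a^T\mathbf u)^2+|\mathbf a|^2\big\}$.*

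*(b) The function $e=k(\cdot,x)-\sum_ia_{x,i}k(\cdot,x_i)$ satisfies $\mathbf e=\mathbf a_x$ and $\|e\|_k^2+|\mathbf a_x|^2=V_k(x)$.*

*(c) For $u\in\mathcal H_k$, we have $r(u)^2\le V_k(x)\|u\|_k^2$ and $D(u)\le\|u\|_k^2$.*

*(d) $\operatorname{tr}(I-P)=\sum_iV_k(x_i)$.*

*(e) For every $\mathbf z\in\mathbb R^n$, $(\mathbf a_x^T\boldsymbol\xi)^2\le V_k(x)\big(|\boldsymbol\xi-\mathbf z|^2+\mathbf z^TK\mathbf z\big)$. For $\mathbf z=P\boldsymbol\xi$ the last factor equals $\boldsymbol\xi^T(I-P)\boldsymbol\xi$.*

*Proof.* The expression in (a) equals $k(x,x)-2\mathbf a^T\mathbf k(x)+\mathbf a^T(K+I)\mathbf a$, which is minimized at $\mathbf a_x$. Since $\mathbf k(x)-K\mathbf a_x=\mathbf a_x$, we also obtain (b). For (c), use $r(u)=\langle e,u\rangle_k$ and
$$D(u)\le\|u\|_k(\mathbf u^TPKP\mathbf u)^{1/2}\le\|u\|_kD(u)^{1/2}.$$
Part (d) follows from $K-KPK=I-P$. For (e), apply the Cauchy–Schwarz inequality and (b) to $\mathbf a_x^T\boldsymbol\xi=\mathbf a_x^T(\boldsymbol\xi-\mathbf z)+\langle e,\sum_iz_ik(\cdot,x_i)\rangle_k$. □

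### 2.1. Adding basis functions

We denote by $\pi=(k,h,\ell)$ the prior $g=f+wh$, where $f\sim GP(0,k)$ and $w$ has the limit exponential prior $p(w)\propto e^{\ell w}$ of [3]. By [4, Proposition 2], if $\mathbf h\neq0$ the posterior of $g(x)$ is Gaussian with mean and variance
$$\hat\mu_\pi(x)=\mu_k(x)+\frac{r(h)\,(b(h)+\ell)}{D(h)},\qquad \hat v_\pi(x)=V_k(x)+\frac{r(h)^2}{D(h)}. \tag{4}$$

Write $u\otimes u$ for the kernel $u(x)u(x')$. Let $\kappa=\sum_ju_j\otimes u_j$ be a finite sum, let $U$ have columns $\mathbf u_j$, and let $\mathbf r=[r(u_j)]_j$. Then [1, Sec. 2.7]
$$\begin{aligned}\mu_{k+\kappa}(x)-\mu_k(x)&=\mathbf r^T(I+U^TPU)^{-1}U^TP\mathbf y,\\ V_{k+\kappa}(x)-V_k(x)&=\mathbf r^T(I+U^TPU)^{-1}\mathbf r.\end{aligned} \tag{5}$$
If we add to $k$ a constant that tends to infinity, the pair $(P,\mathbf a_x)$ converges to
$$P^\circ=P-\frac{P\mathbf 1\mathbf 1^TP}{D(1)},\qquad \mathbf a_x^\circ=\mathbf a_x+\frac{r(1)}{D(1)}P\mathbf 1. \tag{6}$$
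Hence the first line of (5), computed with the pair (6), gives $\hat\mu_{(k+\kappa,1,0)}(x)-\hat\mu_{(k,1,0)}(x)$.

### 2.2. Uniform estimates under a smoothness constraint

Fix $s>0$ and let $q=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the largest among the sup norms of the derivatives of order at most $q$ and the $(s-q)$-Hölder constants of those of order $q$.

**Definition 1.** *$\mathcal K_s(L)$ is the set of kernels $k$ on $\mathcal X$ such that $\|u\|_{C^s}\le L\|u\|_k$ for all $u\in\mathcal H_k$. We call these kernels $s$-smooth.*

For $s\le1$ this means that $f\sim GP(0,k)$ satisfies $\operatorname{Var}f(x)\le L^2$ and $\operatorname{Var}(f(x)-f(x'))\le L^2|x-x'|^{2s}$. The squared exponential kernel is $s$-smooth for every $s$. The Matérn kernel of order $\nu$ is $s$-smooth for $s<\nu$, and its space $\mathcal H_k$ contains the constants.

Note that $u\otimes u\in\mathcal K_s(\|u\|_{C^s})$. Also, $\|u\|_{k+\kappa}^2$ is the minimum of $\|u_1\|_k^2+\|u_2\|_\kappa^2$ over $u=u_1+u_2$. Therefore $\|\cdot\|_{k+\kappa}\le\|\cdot\|_k$ and $\mathcal K_s(L_1)+\mathcal K_s(L_2)\subset\mathcal K_s(L_1+L_2)$.

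We use the three scales
$$N=n^{\frac d{2s+d}},\qquad\delta=n^{-\frac s{2s+d}}=\sqrt{N/n},\qquad M=\min\{n,\,n^{\frac d{2s}}\}. \tag{7}$$
The ratio $M/N$ is a positive power of $n$, and $\delta\sqrt M=n^\gamma$. For smooth $u$ and $\tau\le1$, the mean value theorem gives
$$\|u\|_{C^s}\lesssim\tau^{-s}\max_{|\alpha|\le q+1}\tau^{|\alpha|}\|\partial^\alpha u\|_\infty. \tag{8}$$

The next two estimates adapt standard arguments, namely local polynomial reproduction [15] and chaining [13].

**Proposition 2.** *Fix $L'$. Eventually, $V_k(x)\lesssim\delta^2$ for all $k\in\mathcal K_s(L')$ and all $x\in\mathcal X$.*

*Proof.* Take a cube $B\subset\mathcal X$ of side $n^{-1/(2s+d)}$ that contains $x$. By (D) it contains $\asymp\delta^{-2}$ covariates. By Markov's inequality for derivatives, a polynomial $Q$ of degree at most $q$ satisfies $|Q|\ge\frac12\max_B|Q|$ on a subcube whose side is a fixed fraction of that of $B$. Thus (D) gives
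$$Q(x)^2\lesssim\delta^2\sum_{x_i\in B}Q(x_i)^2.$$
So there is a vector $\mathbf a$, supported on the covariates in $B$, with $|\mathbf a|\lesssim\delta$ and $\mathbf a^T\mathbf Q=Q(x)$ for all such $Q$. Then $\sum_i|a_i|\lesssim1$, and Taylor's formula gives $|u(x)-\mathbf a^T\mathbf u|\lesssim\delta\|u\|_{C^s}$. Now apply Proposition 1(a). □

Let $E_j$ be the space of functions that are polynomials of degree at most $\lceil s\rceil$ on each dyadic cube of side $2^{-j}$. These spaces are nested, and $\dim E_j\asymp2^{jd}$.

**Proposition 3.** *Let the matrix $W$ depend only on the covariates, with $0\preceq W\preceq I$. Eventually, for all $u\in C^s$,*
$$|\mathbf u^TW\boldsymbol\xi|\lesssim\sqrt M\,\big(\|u\|_{C^s}+|W^{1/2}\mathbf u|\big).$$

*Proof.* If $s\le d/2$, then $M=n$ and it suffices that eventually $|\boldsymbol\xi|\le2\sqrt n$.

Let $s>d/2$ and choose $J$ with $2^J\asymp n^{1/(2s)}$. Let $\Pi_j$ be the orthogonal projector onto $\{W^{1/2}\mathbf v:v\in E_j\}$. Eventually $|\Pi_jW^{1/2}\boldsymbol\xi|\lesssim2^{jd/2}$ for all $j\ge J$, since the failure probabilities $2\exp(-2^{jd}/2)$ are summable over $j\ge J$ and $n$.

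Taylor's formula gives $u_j\in E_j$ with $|\mathbf u-\mathbf u_j|\lesssim\sqrt n\,2^{-js}\|u\|_{C^s}$. Writing $u=u_J+\sum_{j>J}(u_j-u_{j-1})$, we obtain
$$|\mathbf u^TW\boldsymbol\xi|\lesssim2^{Jd/2}|W^{1/2}\mathbf u|+\sqrt n\,\|u\|_{C^s}\sum_{j\ge J}2^{-j(s-d/2)}.$$
The claim follows because $2^{Jd}\asymp M$ and $2^{Js}\asymp\sqrt n$. □

## 3. An IGP model with a nonparametric set of basis functions

**Definition 2.** *Given a bounded base kernel $k$ and constants $c,L>0$ and $0<\rho<1$, let*
$$\mathcal G=\{(k+\kappa,h,\ell):\ \kappa\in\mathcal K_s(L),\ \|h-1\|_{C^s}\le\rho,\ |\ell|\le c\}.$$
*We consider three subsets:*

- *$\mathcal G_B$ (imprecise basis function), in which $\kappa=0$;*
- *$\mathcal G_K$ (imprecise kernel), in which $h=1$;*
- *$\mathcal G_S\subset\mathcal G_K$, in which $\kappa$ is stationary, that is, a continuous positive semidefinite function of $x-x'\in\mathbb R^d$.*

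*For each set, $\overline\mu(x)$ and $\underline\mu(x)$ are the supremum and infimum of $\hat\mu_\pi(x)$, and $\Delta_n(x)=\overline\mu(x)-\underline\mu(x)$ is the imprecision.*

The set $\mathcal G_B$ is a nonparametric counterpart of the model in [4, Sec. 3.2]. Some bound on $h$ is needed. If one could add to $h$ all multiples of a function that vanishes at the covariates but not at $x$, then (4) would be unbounded.

**Proposition 4.** *Under $\mathcal G_B$, every nontrivial combination $\sum_j\alpha_jg(z_j)$ of values at distinct points has lower prior expectation $-\infty$ and upper prior expectation $+\infty$. Under $\mathcal G$, the posterior bounds are finite for all $n\ge1$ and all data.*

*Proof.* Either $h=1$, or $1$ plus a small bump at one of the $z_j$, satisfies $\sum_j\alpha_jh(z_j)\ne0$. The prior expectation of $w$ is $+\infty$ for $\ell>0$ and $-\infty$ for $\ell<0$ [4, eq. (21)]. This proves the first claim.

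Now let $\pi=(k',h,\ell)\in\mathcal G$, put $k''=k'+h\otimes h$, and compute (2) and (3) with $k'$. By Cauchy–Schwarz,
$$D(h)\ge\frac{(\mathbf 1^T\mathbf h)^2}{\mathbf 1^TP^{-1}\mathbf 1}\ge\frac{(1-\rho)^2}{1+\sup_zk'(z,z)}\gtrsim1.$$
Comparing (4) with (5) gives
$$\hat\mu_\pi=\mu_{k'}+\Big(1+\frac1{D(h)}\Big)(\mu_{k''}-\mu_{k'})+\frac{\ell\, r(h)}{D(h)},\qquad \hat v_\pi\le\Big(1+\frac1{D(h)}\Big)V_{k''}.$$
Therefore, for every real $\zeta$,
$$|\hat\mu_\pi(x)-\zeta|\lesssim|\mu_{k'}(x)-\zeta|+|\mu_{k''}(x)-\zeta|+V_{k''}(x)^{1/2},\qquad\hat v_\pi(x)\lesssim V_{k''}(x). \tag{9}$$
Take $\zeta=0$. By Proposition 1(b) the weights of both kernels have bounded norm, so $|\hat\mu_\pi(x)|\lesssim1+|\mathbf y|$. □

No model built on finitely many basis functions has the first property, since some combination annihilates them all. This property differs from the conditional ignorance of [4, Proposition 4], which we do not claim.

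### 3.1. Upper bounds

We use two assumptions.

**(A1)** The base kernel $k$ is $s$-smooth.

**(A2)** There are $g_n\in\mathcal H_k$ with $\|g_n\|_k\lesssim\sqrt N$ and $\|g_0-g_n\|_\infty\lesssim\delta$.

In particular, (A2) holds whenever $g_0\in\mathcal H_k$.

**Proposition 5.** *Assume (A1) and (A2). Eventually, for all $\pi\in\mathcal G$ and $x\in\mathcal X$:*

*(a) $|\hat\mu_\pi(x)-g_0(x)|\lesssim n^\gamma$ and $\hat v_\pi(x)\lesssim\delta^2$;*

*(b) $\frac1n\sum_i(\hat\mu_\pi(x_i)-g_0(x_i))^2\lesssim M/n$;*

*(c) if $g_0\in\mathcal H_k$, then $E[(\hat\mu_\pi(x)-g_0(x))^2\mid x_1,\dots,x_n]\lesssim\delta^2$.*

*Proof.* The kernels $k'$ and $k''$ in (9) lie in a fixed class $\mathcal K_s(L')$, and their norms are at most $\|\cdot\|_k$. By (9) and Proposition 2, the variance bound holds, and it suffices to prove the error bounds for $\mu_{k'}$ and $\mu_{k''}$.

For either kernel the error at $x$ is $\mathbf a_x^T\boldsymbol\xi-r(g_0)$. Splitting $g_0=g_n+(g_0-g_n)$ and using Proposition 1(b,c), we get
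$$|r(g_0)|\lesssim\delta\sqrt N+\delta(1+\sqrt n\,|\mathbf a_x|)\lesssim\delta\sqrt N,\qquad D(g_0)\lesssim N. \tag{10}$$
The function $e$ of Proposition 1(b) satisfies $\|e\|_{C^s}+|\mathbf e|\lesssim\delta$. Proposition 3 with $W=I$ then gives $|\mathbf a_x^T\boldsymbol\xi|=|\mathbf e^T\boldsymbol\xi|\lesssim\delta\sqrt M$. This proves (a).

The vector of errors at the covariates is $\mathbf v-P\mathbf g_0$, where $v$ is the posterior mean computed from the data $\boldsymbol\xi$. In the norm of the kernel in use, $\|v\|^2+|\mathbf v|^2=\mathbf v^T\boldsymbol\xi$. Hence Proposition 3 gives $|\mathbf v|\lesssim\sqrt M$. Since $|P\mathbf g_0|^2\le D(g_0)$, part (b) follows.

For (c), the mean squared error is $r(g_0)^2+|\mathbf a_x|^2\lesssim\delta^2(1+\|g_0\|_k^2)$. □

By (c), each single prior is consistent. By (b), the average error vanishes uniformly over $\mathcal G$ as soon as $s>d/2$. We now show that (a) nevertheless cannot be improved.

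### 3.2. The exact order of the imprecision

We first build the two components of the extreme basis functions. Sums of bumps whose signs follow the noise go back at least to the lower bounds of Birgé and Massart [16].

**Proposition 6.** *Let $t=n^{-\beta}$ with $\frac1{2s+d}\le\beta<\min\{\frac1d,\frac1{2s}\}$. Let $(P,\mathbf a_x)$ be any pair depending only on the covariates, and define $r,b,D$ by (3). Suppose that eventually*
$$0\preceq P\preceq I,\qquad\operatorname{tr}(I-P)+D(g_0)+n\sup_x|\mathbf a_x|^2\lesssim t^{-d}. \tag{11}$$
*Then eventually, for every $x$, there are smooth functions $\phi,\psi$ with $\|\phi\|_{C^s},\|\psi\|_{C^s},|\boldsymbol\phi|\le1$ and $\|\psi\|_\infty\le n^{-1/2}$, such that*
$$r(\phi)\gtrsim t^s,\qquad|b(\phi)|\lesssim t^{-d/2},\qquad b(\psi)\gtrsim\sqrt M.$$

*Proof.* Fix a smooth $\Psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and vanishes outside $[-\frac13,\frac13]^d$. It suffices to bound the norms by constants, since we can then rescale.

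*The bump.* Let $\tau=\epsilon t$. Choose $z\in\frac\tau4\mathbb Z^d\cap\mathcal X$ within sup-distance $\tau/4$ of $x$, and put $\phi=\tau^s\Psi((\cdot-z)/\tau)$. By (8), $\|\phi\|_{C^s}\lesssim1$. By (D) and (11), with $C$ independent of $\epsilon$,
$$|\boldsymbol\phi|\le C\tau^s\sqrt{n\tau^d}\lesssim1,\qquad|\mathbf a_x^T\boldsymbol\phi|\le C\epsilon^{d/2}\tau^s.$$
For a small fixed $\epsilon$ we obtain $r(\phi)\ge\tau^s/2$. There are $O(n)$ possible centres $z$, so eventually $|\boldsymbol\phi^TP\boldsymbol\xi|\lesssim\sqrt{\log n}$ for all of them. Moreover $|\boldsymbol\phi^TP\mathbf g_0|\le|\boldsymbol\phi|\,D(g_0)^{1/2}$. Thus $|b(\phi)|\lesssim t^{-d/2}$.

*The oscillation.* Let $m=\lfloor M^{1/d}\rfloor$. Divide $\mathcal X$ into $m^d$ equal cells with centres $z_j$, and put $\psi_j=n^{-1/2}\Psi(m(\cdot-z_j))$. These functions have disjoint supports, and $n^{-1/2}\le m^{-s}$. So every signed sum of them has bounded $C^s$ norm by (8), sup norm at most $n^{-1/2}$, and a vector of values of norm at most $1$.

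Eventually there is a set $\mathcal J$ of $\gtrsim M$ cells, depending only on the covariates, for which $|\boldsymbol\psi_j|\gtrsim M^{-1/2}$. If $s>d/2$, all cells qualify by (D). If $s\le d/2$, then $M=n$, and a cell qualifies when its central cube of side $1/(2m)$ contains a covariate. The number of such cells has mean $\gtrsim n$ and changes by at most one when one covariate moves. The bounded differences inequality [13] gives the claim.

Put $\psi=\sum_{j\in\mathcal J}\operatorname{sign}(b(\psi_j))\,\psi_j$, so that $b(\psi)=\sum_{j\in\mathcal J}|b(\psi_j)|$. The vectors $\mathbf o_j=\boldsymbol\psi_j/|\boldsymbol\psi_j|$ are orthonormal. Given the covariates, $b(\psi_j)$ is Gaussian with standard deviation $|P\boldsymbol\psi_j|\ge|\boldsymbol\psi_j|\,\mathbf o_j^TP\mathbf o_j$. The expected modulus of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Hence
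$$E[b(\psi)\mid x_1,\dots,x_n]\gtrsim M^{-1/2}\sum_{j\in\mathcal J}\mathbf o_j^TP\mathbf o_j\ge M^{-1/2}\big(|\mathcal J|-\operatorname{tr}(I-P)\big)\gtrsim\sqrt M,$$
because $t^{-d}=o(M)$. Finally, $b(\psi)$ is a maximum, over choices of signs, of $1$-Lipschitz functions of $\boldsymbol\xi$. It is therefore eventually at least half its conditional mean. □

We can now prove the main result.

**Proposition 7.** *Assume (A1) and (A2). For $\mathcal G$ and $\mathcal G_K$, and for $\mathcal G_B$ if $1\in\mathcal H_k$, eventually*
$$\overline\mu(x)-g_0(x)\asymp g_0(x)-\underline\mu(x)\asymp n^\gamma\qquad\text{for all }x\in\mathcal X. \tag{12}$$
*Consequently, almost surely and uniformly in $x$:*

- *if $s>s^*=(1+\sqrt5)d/4$, both bounds converge to $g_0(x)$;*
- *if $s=s^*$, the imprecision eventually stays between two positive constants;*
- *if $s<s^*$, then $\overline\mu(x)\to+\infty$ and $\underline\mu(x)\to-\infty$.*

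*For $\mathcal G_B$ with the squared exponential base kernel, both differences in (12) are $\lesssim n^\gamma$ and $\gtrsim n^\gamma/(\log n)^d$.*

*Proof.* The upper bounds are Proposition 5(a). For $s\le d/2$ we have $\gamma>0$. For $s>d/2$ the sign of $\gamma$ is that of $d^2+2sd-4s^2$, whose positive root is $s^*$. It remains to prove the lower bounds. Set $t=n^{-1/(2s+d)}$, so that $t^s=\delta$ and $t^{-d}=N$.

*Step 1: the reference models.* The pair (2) of the base kernel satisfies (11), by Propositions 1(b,d) and 2 and by (10). So does the pair (6). Indeed, $0\preceq P^\circ\preceq P$, the difference $P-P^\circ$ has trace at most $1$, and by (9)
$$|\mathbf a_x^\circ-\mathbf a_x|^2\le r(1)^2/D(1)\lesssim\delta^2.$$
For each of the two fixed kernels $k$ and $k+1$, eventually $\boldsymbol\xi^T(I-P)\boldsymbol\xi\lesssim N$. Proposition 1(e), (10) and (9) then give, uniformly in $x$,
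$$|\mu_k(x)-g_0(x)|+|\hat\mu_{(k,1,0)}(x)-g_0(x)|\lesssim\delta\sqrt N.$$
This is smaller than $n^\gamma$ by a power of $n$. It is thus enough to move these two posterior means by the required amount in both directions. For either pair, the function $\psi$ of Proposition 6 satisfies
$$|r(\psi)|\le n^{-1/2}+|\mathbf a_x|\lesssim t^s.$$

*Step 2: imprecise kernel.* Apply Proposition 6 to the pair (6), and put $u_\pm=\frac L2\phi\pm\eta\psi$. For a small fixed $\eta\in(0,L/2]$ we have $\|u_\pm\|_{C^s}\le L$ and, eventually,
$$r(u_\pm)\gtrsim\delta,\qquad\pm b(u_\pm)\gtrsim\sqrt M,\qquad D(u_\pm)\le L^2.$$
By (5), the admissible kernel $\kappa=u_\pm\otimes u_\pm$ changes $\hat\mu_{(k,1,0)}(x)$ by $r(u_\pm)b(u_\pm)/(1+D(u_\pm))$. This has sign $\pm$ and modulus $\gtrsim\delta\sqrt M=n^\gamma$. So (12) holds for $\mathcal G_K$, and hence for $\mathcal G$.

*Step 3: imprecise basis function.* Apply Proposition 6 to the pair (2), and suppose that $D(1)$ grows at most like a power of $\log n$. Choose $\theta\in\{-1,1\}$ with $\theta\,r(1)\ge0$, and put
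$$h_\pm=1+\tfrac12\theta\rho\,\phi\pm\eta\psi.$$
For a small fixed $\eta\in(0,\rho/2]$, both functions are admissible and $\theta\,r(h_\pm)\gtrsim t^s$. Eventually,
$$|b(1)|\lesssim D(1)^{1/2}\big(D(g_0)^{1/2}+\sqrt{\log n}\big)=o(\sqrt M),$$
so that $\pm b(h_\pm)\gtrsim\sqrt M$. Also $D(h_\pm)\le2D(1)+2$. By (4),
$$\pm\theta\,\big(\hat\mu_{(k,h_\pm,0)}(x)-\mu_k(x)\big)\gtrsim\frac{t^s\sqrt M}{1+D(1)}. \tag{13}$$
If $1\in\mathcal H_k$, then $D(1)\le\|1\|_k^2$ and (12) follows.

*Step 4: the squared exponential kernel.* By (13) it suffices to show that $D(1)\lesssim(\log n)^d$. In one dimension, with lengthscale $\lambda$, the kernel is a multiple of $\sum_j\varphi_j\otimes\varphi_j$, where $\varphi_j(x)=e^{-x^2/(2\lambda^2)}(x/\lambda)^j/\sqrt{j!}$. We have
$$1=\sum_{j\ge0}\frac{\sqrt{(2j)!}}{2^jj!}\,\varphi_{2j},$$
and all coefficients are at most $1$. The sum of the first $J=\lceil\log n\rceil$ terms has squared norm $\lesssim J$. On $[0,1]$ it differs from $1$ by at most $(2\lambda^2)^{-J}/J!=o(1/n)$. Multiplying over the coordinates gives a function $v$ with $\|v\|_k^2\lesssim J^d$ and $\|1-v\|_\infty=o(1/n)$. Then $D(1)^{1/2}\le\|v\|_k+|\mathbf 1-\mathbf v|$ gives the claim. □

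The extreme basis functions are infinitely differentiable and tend uniformly to $1$. The divergence occurs everywhere in the sampled region, even when $g_0=0$ and $\ell=0$.

The result also applies to kernel learning. Under (A1) and (A2), for $s>s^*$, every data-dependent choice of a prior in $\mathcal G$ gives a uniformly consistent posterior mean. For $s\le s^*$ and any given point, some choice is inconsistent at that point.

### 3.3. Stationary kernels

The construction above singles out the test point, which a stationary kernel cannot do. This lowers the threshold.

**Proposition 8.** *Assume (A1) and (A2), let $k$ be stationary, and fix $x\in\mathcal X$. For $\mathcal G_S$, eventually*
$$n^{\frac{d-2s}{4s+2d}}\lesssim\Delta_n(x)\lesssim n^{\frac{d-2s}{4s+2d}}\sqrt{\log n}.$$
*In particular, the imprecision vanishes if and only if $s>d/2$.*

*Proof.* Put $T=n^{1/(2s+d)}$. The power of $n$ in the statement equals $\delta\sqrt N=N/\sqrt n$.

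*Upper bound.* Since $h=1$, both kernels in (9) are stationary. By (9), (10) and Propositions 1(e) and 2, it suffices to find one vector $\mathbf z$ with
$$|\boldsymbol\xi-\mathbf z|^2+\mathbf z^TK'\mathbf z\lesssim N\log n$$
for the Gram matrices $K'$ of all stationary $k'\in\mathcal K_s(L')$.

Let $F$ be the spectral measure of $k'$. Its mass is at most $L'^2$. The finite difference of order $q+1$ and step $\tau\le1/(q+1)$ along the $l$-th axis is a functional of norm $\lesssim\tau^s$ on $C^s$, and hence on $\mathcal H_{k'}$. This means that
$$\int|2\sin(\tau\omega_l/2)|^{2q+2}\,dF(\omega)\lesssim\tau^{2s}.$$
Averaging over $\tau\in[0,1/R]$ for large $R$, and summing over $l$, gives
$$F(|\omega|\ge R)\lesssim R^{-2s},\qquad R\ge1. \tag{14}$$

Choose $j$ with $2^j\asymp T$. Let $\Pi$ be the orthogonal projector onto $\{\mathbf v:v\in E_j\}$, and put $\mathbf z=(I-\Pi)\boldsymbol\xi$. Eventually $|\boldsymbol\xi-\mathbf z|^2\lesssim N$ and $\sum_i|z_i|\le2n$.

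Let $\hat z(\omega)=\sum_iz_ie^{\mathrm i\omega\cdot x_i}$. Taylor approximation of the exponential shows that the real and imaginary parts of $\hat z(\omega)$ are centred Gaussian variables of variance $\lesssim n\chi(\omega)$, where $\chi(\omega)=\min\{1,|\omega|/T\}^{2s+2}$. The function $\hat z$ is $O(n)$-Lipschitz. A union bound over a grid of mesh $1/n$ therefore gives, eventually,
$$|\hat z(\omega)|^2\lesssim1+n\chi(\omega)\log n\qquad\text{for all }|\omega|\le n^{1/s}.$$
For larger $|\omega|$ we use $|\hat z|\le2n$. Summing (14) over dyadic shells gives $\int\chi\,dF\lesssim T^{-2s}$, and (14) also gives $F(|\omega|>n^{1/s})\lesssim n^{-2}$. Thus
$$\mathbf z^TK'\mathbf z=\int|\hat z|^2dF\lesssim1+nT^{-2s}\log n\lesssim N\log n.$$

*Lower bound.* Here $(P,\mathbf a_x)$ denotes the pair (6), which satisfies (11) with $t^{-d}=N$. The constants $C$ and $c_1,c_2>0$ below do not depend on the parameters $A\ge1$ and $\eta>0$.

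Let $m=\lceil AT\rceil$ and $p=m^d\ge A^dN$. For $j\in\{1,\dots,m\}^d$ put $u_j=\cos(2\pi j\cdot(\cdot-x))$ and $v_j=\sin(2\pi j\cdot(\cdot-x))$. Let $\Phi$ be the $n\times2p$ matrix of their values. Its rows are independent and have squared norm $p$, and the functions are orthogonal in $L^2(\mathcal X)$ with squared norm $1/2$.

We use the matrix Chernoff bound [17, Theorem 1.1]. It concerns a sum of independent positive semidefinite matrices of size $2p$ and norm at most $p$. If the mean of the sum has spectrum in $[\alpha_1,\alpha_2]$, then the sum has spectrum in $[\alpha_1/2,2\alpha_2]$, except with probability $4pe^{-\alpha_1/(8p)}$. Hence eventually $c_1nI\preceq\Phi^T\Phi\preceq CnI$.

For $S\subset\{1,\dots,m\}^d$, the kernel
$$\kappa_S=\frac\eta n\sum_{j\in S}(u_j\otimes u_j+v_j\otimes v_j)$$
is stationary. A function $u$ in its unit ball satisfies $\|\partial^\alpha u\|_\infty\le\sqrt{\eta p/n}\,(2\pi m)^{|\alpha|}$. By (8), $\kappa_S\in\mathcal K_s(C\sqrt\eta A^{s+d/2})$.

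Let $\mathbf b=\Phi^TP\mathbf y$. By (11) and Gaussian concentration, eventually $|\mathbf b|\le C\sqrt{np}$ and $|\Phi^T\mathbf a_x|\le C\sqrt N$. When (5) is applied to $\kappa_S$, the inverse matrix has norm at most $1$ and differs from $I$ by at most $C\eta$ in norm. Since $u_j(x)=1$ and $v_j(x)=0$, the posterior mean changes by
$$\frac\eta n\Big(\sum_{j\in S}b(u_j)+R_S\Big),\qquad|R_S|\le C(\eta\sqrt p+\sqrt N)|\mathbf b|\le C(\eta+A^{-d/2})\,p\sqrt n.$$

Let $Z=\sum_j|b(u_j)|$. We have $\sum_j|(I-P)\mathbf u_j|^2\le Cn\operatorname{tr}(I-P)\le CnN$, and so
$$E[Z\mid x_1,\dots,x_n]\ge\sqrt{2/\pi}\sum_j|P\mathbf u_j|\ge(2c_2-CA^{-d/2})\,p\sqrt n.$$
As $Z$ is $C\sqrt{np}$-Lipschitz in $\boldsymbol\xi$, eventually $Z\ge(c_2-CA^{-d/2})\,p\sqrt n$. Comparing $S=\{j:b(u_j)>0\}$ with its complement gives
$$\Delta_n(x)\ge\frac{\eta p}{\sqrt n}\big(c_2-CA^{-d/2}-C\eta\big).$$
Choose $A$ large and then $\eta$ small, so that the bracket is positive and $\kappa_S\in\mathcal K_s(L)$. □

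**Example 1.** Take a Matérn base kernel with $\nu=3/2$ and any $g_0\in\mathcal H_k$. Propositions 5, 7 and 8 give the following orders, where we omit the logarithm for $\mathcal G_S$.

| $d$ | $s$ | Error bound for each prior | Imprecision of $\mathcal G_S$ | Imprecision of $\mathcal G_B$ |
|---|---|---|---|---|
| 1 | 1 | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-1/12}$ |
| 1 | 3/4 | $n^{-3/10}$ | $n^{-1/10}$ | $n^{1/30}$ |
| 2 | 1 | $n^{-1/4}$ | $1$ | $n^{1/4}$ |

### 3.4. The exponential base kernel

Assumption (A1) cannot be dropped from Proposition 7. A rougher base kernel absorbs part of the bump, and this moves the threshold.

**Proposition 9.** *Let $d=1$, $k(x,x')=\sigma_k^2e^{-|x-x'|/\lambda}$ and $g_0\in\mathcal H_k$. For $\mathcal G_B$ with $\frac12<s<1$, eventually*
$$\Delta_n(x)\asymp n^{\frac1{4s}-\frac s2}\qquad\text{for all }x\in\mathcal X.$$
*Among all $s>0$, the imprecision of $\mathcal G_B$ vanishes if and only if $s>1/\sqrt2$.*

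*Proof.* We first show that the weights $\mathbf a_x$ are nonnegative with sum at most $1$. The covariates are almost surely distinct. By the Markov property, the noise-free weights $K^{-1}\mathbf k(x)$ involve only the neighbours of $x$. For two neighbours at distances $\lambda\alpha$ and $\lambda\alpha'$ they are $\sinh\alpha'/\sinh(\alpha+\alpha')$ and $\sinh\alpha/\sinh(\alpha+\alpha')$. For a single neighbour the weight is $e^{-\alpha}$. In both cases they are nonnegative with sum at most $1$.

Apply this to the prediction of each $f(x_i)$ from the other values. It shows that $K^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. So $G=I+K^{-1}$ is a positive definite M-matrix with $G\mathbf 1\ge\mathbf 1$. Hence $G^{-1}$ is entrywise nonnegative and $G^{-1}\mathbf 1\le\mathbf 1$. The claim follows from $\mathbf a_x=G^{-1}K^{-1}\mathbf k(x)$.

The kernel is $\frac12$-smooth, so Proposition 2, used with smoothness $\frac12$, gives
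$$\frac{V_k(x)}{\sigma_k^2}=\Big(1-\sum_ia_{x,i}\Big)+\sum_ia_{x,i}\big(1-e^{-|x-x_i|/\lambda}\big)\lesssim n^{-1/2}.$$
Both terms are nonnegative. By Hölder's inequality, every admissible $h$ satisfies
$$|r(h)|\lesssim\Big(1-\sum_ia_{x,i}\Big)+\sum_ia_{x,i}|x-x_i|^s\lesssim n^{-s/2}.$$
Proposition 3 with $W=P$, together with $D(g_0)\lesssim1$, gives $|b(h)|\lesssim\sqrt M\,(1+D(h)^{1/2})$. Since $D(h)\gtrsim1$ and $\sqrt M=n^{1/(4s)}$, the upper bound follows from (4).

For the lower bound, (11) holds with $t=n^{-1/2}$, by Proposition 1 and the bound on $V_k$. Moreover $|r(\psi)|\le2\|\psi\|_\infty\le2t^s$, and $1\in\mathcal H_k=H^1[0,1]$. Step 3 of the proof of Proposition 7 therefore applies with this $t$, and (13) is the required bound.

Finally, the case $s\le\frac12$ is covered by Proposition 7. For $s\ge1$ the set of priors is contained in the one with $s=\frac34$. □

## 4. Application: testing the equality of two functions at a point

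Consider two independent samples of size $n$ from (1), with regression functions $g^{(1)}$ and $g^{(2)}$. We use the test of [4, Sec. 4] at a single point $x$, and let each function have its own prior in $\mathcal G_B$. A pair of priors $(\pi_1,\pi_2)$ declares a difference if
$$|\hat\mu_{\pi_1}(x)-\hat\mu_{\pi_2}(x)|>z_{\alpha/2}\big(\hat v_{\pi_1}(x)+\hat v_{\pi_2}(x)\big)^{1/2},$$
where $z_{\alpha/2}$ is the normal quantile for a fixed level $\alpha$. The imprecise test is *undecided* when two pairs disagree.

**Proposition 10.** *Assume (A1), $1\in\mathcal H_k$, and (A2) for both functions. If $s>s^*$ and $g^{(1)}(x)\ne g^{(2)}(x)$, the test eventually declares a difference. If $s<s^*$, or if $g^{(1)}(x)=g^{(2)}(x)$, it is eventually undecided.*

*Proof.* For each sample, the posterior means form an interval, because (4) is continuous on the convex set of pairs $(h,\ell)$. By Proposition 7, their differences fill an interval that extends a distance $\asymp n^\gamma$ on each side of $g^{(1)}(x)-g^{(2)}(x)$. By Proposition 5(a), all critical values are $\lesssim\delta=o(n^\gamma)$.

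In the first case the interval shrinks to a nonzero number while the critical values vanish. In the other cases it eventually contains both zero and a point beyond all critical values. □

## 5. Conclusions

We have studied IGP models whose basis function or kernel ranges over a Hölder class. The properties considered in [3, 4] behave as follows.

- With a Hölder ball of basis functions, prior ignorance extends to the expectations of all nontrivial linear combinations of function values. Learning holds for every $s>0$.
- Under the assumptions of Proposition 7, convergence holds exactly when $s>(1+\sqrt5)d/4$. Below this value the posterior bounds diverge at every point.
- Under the same assumptions, one imprecise basis function produces the same order of imprecision as an arbitrary added kernel of equal smoothness.
- The threshold falls to $d/2$ when all kernels are stationary, and to $1/\sqrt2$ for an imprecise basis function with the one-dimensional exponential base kernel.

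We have not removed the factor $\sqrt{\log n}$ in Proposition 8, nor decided the critical case $s=s^*$ for $\mathcal G_B$ with the squared exponential kernel. Other base kernels that violate (A1), and an estimated noise variance, also remain to be studied.

## References

[1] C. E. Rasmussen, C. K. I. Williams, Gaussian Processes for Machine Learning, MIT Press, 2006.

[2] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, 1991.

[3] A. Benavoli, M. Zaffalon, Prior near ignorance for inferences in the k-parameter exponential family, Statistics 49 (5) (2015) 1104–1140.

[4] F. Mangili, A prior near-ignorance Gaussian process model for nonparametric regression, International Journal of Approximate Reasoning 78 (2016) 153–171.

[5] J. Rodemann, T. Augustin, Imprecise Bayesian optimization, Knowledge-Based Systems 300 (2024) 112186.

[6] E. E. Leamer, Sets of posterior means with bounded variance priors, Econometrica 50 (3) (1982) 725–736.

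[7] W. T. Stephenson, S. Ghosh, T. D. Nguyen, M. Yurochkin, S. K. Deshpande, T. Broderick, Measuring the robustness of Gaussian processes to kernel choice, in: Proc. AISTATS, 2022.

[8] R. Savvides, H. P. H. Luu, K. Puolamäki, Error bounds for any regression model using Gaussian processes with gradient information, in: Proc. AISTATS, PMLR 238, 2024.

[9] A. L. Teckentrup, Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems, SIAM/ASA Journal on Uncertainty Quantification 8 (4) (2020) 1310–1337.

[10] G. Wynne, F.-X. Briol, M. Girolami, Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness, Journal of Machine Learning Research 22 (2021).

[11] T. Herron, T. Seidenfeld, L. Wasserman, Divisive conditioning: further results on dilation, Philosophy of Science 64 (3) (1997) 411–444.

[12] H. Owhadi, C. Scovel, T. Sullivan, Brittleness of Bayesian inference under finite information in a continuous world, Electronic Journal of Statistics 9 (2015) 1–79.

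[13] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[14] S. R. Chowdhury, A. Gopalan, On kernelized multi-armed bandits, in: Proc. ICML, 2017.

[15] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.

[16] L. Birgé, P. Massart, Rates of convergence for minimum contrast estimators, Probability Theory and Related Fields 97 (1993) 113–150.

[17] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012) 389–434.
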